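# VOLUME CANNOT BUY MARGIN: THE OPTIMAL MARGIN OF RANDOM SEARCH OVER ALL PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *volume hypothesis* credits the architecture, rather than the optimizer, with the good behavior of interpolating networks. Its standard model is Guess-and-Check (G&C), which draws classifiers from a prior until one fits the data. Small experiments show that G&C has much smaller input-space margins than gradient descent (GD). They leave open whether more data, a larger model or a better prior would close the gap. We determine the best margin that G&C can reach over *all* priors on *all* classifiers, with no limit on the number of guesses.

For $m$ points in the unit ball of $\mathbb R^d$ that are linearly separable with margin $\gamma$, the optimal worst-case margin is
$$\Theta\Big(\gamma\Big/\sqrt{d\,\min\{d,\;m,\;\gamma^{-2}\log(e+\gamma^2m)\}}\Big).$$
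GD attains $\gamma$, and no architecture improves on random hyperplanes by more than a constant. On every normalized dataset in a random orientation, every prior has margin $O(1/\sqrt d)$. Finally, almost all points that G&C fits with a margin are also fitted by a linear classifier over low-frequency Laplacian eigenfunctions of the input distribution. This yields a tight law for typical margins on noisy Gaussian data.

## 1 INTRODUCTION

An over-parameterized network can fit its training set in many ways. One account of why training picks a good fit points to the optimizer, and especially to its preference for large margins (Soudry et al., 2018). A second holds that good solutions fill most of the volume of the interpolating set, so that blind guessing would do as well (Chiang et al., 2023; Mingard et al., 2021).

Anonymous (2027) proposed to tell these accounts apart by the *input-space margin*, the distance from the training points to the decision boundary. In their experiments G&C generalizes, but with far smaller margins than SGD. Rejection sampling limits those experiments to about thirty examples, and their theorems concern test error rather than margin. They ask whether the separation survives at scale, and how margins depend on sample size and model capacity.

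Analyzing one more architecture would not settle this, because the volume hypothesis can always appeal to a different one. We therefore ask how much margin *any* prior can provide.

**Our Contribution.** Our upper bounds hold for every prior, and hence for every width, depth, activation and initialization. We first bound the margin on an arbitrary dataset (Theorem 1). We then find the minimax margin under the margin assumption, up to constants, in all regimes of $\gamma$, $d$ and $m$ (Theorem 2). In the Gaussian model of Anonymous (2027), it follows that every prior needs exponentially many examples to match the test margins of GD (Theorem 3). Last, we bound the margins of typical training points through the spectrum of the input distribution (Theorem 4), and show that this bound is tight for Gaussian inputs (Theorem 5).

The upper bounds share one observation. If the first interpolating guess has margin above $r$ on each of two samples, and the samples are within distance $r$ of each other, then it is the same guess. Large margins thus split the space of samples into well-separated cells. In high dimension, such cells can hold little probability.

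**Related Work.** Chiang et al. (2023), Peleg & Hein (2024) and Pakman et al. (2026) compare random interpolators with SGD experimentally. Buzaglo et al. (2024), Madhow & Wang (2026) and Chen & El Alaoui (2026) analyze their test error under particular priors.

The closest results on margins show that random networks *at initialization* have adversarial examples at relative distance about $1/\sqrt d$ (Daniely & Shacham, 2020; Bartlett et al., 2021; De Palma et al., 2021). Transferring such a result to G&C multiplies its failure probability by the expected number of guesses, which can be arbitrarily large. Our bounds do not depend on that number. Concentration of measure also limits robustness at *test* points (Gilmer et al., 2018; Fawzi et al., 2018), but it does not prevent large margins at training points.

Bubeck & Sellke (2021) and von Berg et al. (2026) show that many parameters are needed for a robust interpolator to exist. We show that no number of parameters makes one typical. Gat et al. (2022) also use functional inequalities for the data, within PAC-Bayes bounds that depend on the prior.

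Several of our tools have precedents. Comparing cells with their enlargements is standard for padded and secluded partitions (see Vander Woude et al., 2024). Disjointly supported test functions give the easy direction of higher-order Cheeger inequalities (Lee et al., 2014). Herbrich & Graepel (2002) bound the volume of interpolating hyperplanes using the margin, and we take the use of Šidák's inequality for this purpose from Anonymous (2027).

## 2 SETUP

A sample is a sequence $S=((x_i,y_i))_{i=1}^m$ with $x_i\in\mathbb R^d$ and $y_i\in\{\pm1\}$. A classifier is any Borel map $h:\mathbb R^d\to\{-1,0,1\}$, where $0$ always counts as a mistake. It *interpolates* $S$ if $h(x_i)=y_i$ for all $i$. We write $C$ for universal constants and $C_\delta$ for constants that depend only on $\delta$.

### 2.1 Guess-and-Check (G&C)

G&C draws $h_1,h_2,\dots$ independently from a prior and returns $\hat h=h_\tau$, where $\tau=\tau(S)$ is the first interpolating index. If there is none, we set $\hat h\equiv0$.

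Our upper bounds cover a larger family. An *ordered search* returns the first interpolator in any list $h_1,h_2,\dots$, deterministic or random, that is independent of the data. Returning the shortest consistent program is one example. We assume that the margins below are measurable in the random list.

### 2.2 Gradient Descent (GD)

For a model that is linear in its parameters and separates $S$, GD on the logistic loss with a small step size converges in direction to the maximum-margin separator (Soudry et al., 2018). We call this classifier the *limit of GD*.

**Margin.** Define
$$\operatorname{mg}(h;x,y)=\inf\{\|x'-x\|:h(x')\ne y\},\qquad \operatorname{mg}(h;S)=\min_i\operatorname{mg}(h;x_i,y_i).$$
For a continuous network and a correctly classified point, this is the distance to the decision boundary. To discuss percentiles, let $\widehat L_r$ be the fraction of training points at which $\hat h$ has margin at most $r$.

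## 3 THEORETICAL ANALYSIS

We begin with the minimum margin and then turn to typical points. Formal restatements and all proofs are in the appendix.

### 3.1 Arbitrary Datasets

A prior may already contain the answer, so something about the data must be hidden from it. Hiding the orientation is enough. For a rotation $U$, write $US=((Ux_i,y_i))_i$.

**Theorem 1.** Let $d\ge4$. Let $S$ have inputs of norm at most $R$, including two oppositely labeled inputs of equal norm at distance $2\Delta>0$. For a uniformly random $U\in SO(d)$, every ordered search run on $US$ satisfies
$$\Pr\big[\operatorname{mg}(\hat h;US)>r\big]\le\exp\Big(-\frac{(d-3)\,r^2}{5R\Delta}\Big)\qquad\text{for all }r>0.$$

On unit-norm data the margin is therefore $O(\sqrt{\Delta/d})$, whatever the sample size. If the first layer is fully connected with i.i.d. centered Gaussian weights, independent of the other parameters, then the prior is rotation invariant. In that case the bound holds on $S$ itself, whatever the rest of the network.

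### 3.2 The Margin Assumption

Let $\mathcal S(\gamma,d,m)$ consist of the samples of at most $m$ points in the unit ball for which some unit vector $w$ has $y_i\langle w,x_i\rangle\ge\gamma$ for all $i$. The limit of GD on a linear model has margin at least $\gamma$ on each of them. Set
$$Q=\min\big\{d,\;m,\;\gamma^{-2}\log(e+\gamma^2m)\big\}.$$

**Theorem 2 (Informal).** For G&C,
$$\sup_{\text{priors}}\ \inf_{S\in\mathcal S(\gamma,d,m)}\ \operatorname{median}\big(\operatorname{mg}(\hat h;S)\big)=\Theta\Big(\frac{\gamma}{\sqrt{dQ}}\Big).$$
The uniform prior on hyperplanes attains this rate.

Optimization is thus worth a factor of order $\sqrt{dQ}$ in margin. More data can only increase this factor, and more capacity cannot reduce it.

### 3.3 Gaussian Model

Consider $x=y(\mu+\xi/\sqrt d)$, where $y$ is a uniform sign and $\xi\sim\mathcal N(0,I_d)$. To hide the mean from the prior, draw $\mu\sim\mathcal N(0,\gamma^2I_d/d)$, so that $\|\mu\|\approx\gamma$.

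**Theorem 3 (Informal).** Suppose $m\gtrsim1/\gamma^2$. For every prior, the training margin of G&C is $O\big(\gamma^2/\sqrt{d\log(\gamma^2m)}\big)$. Moreover, at least a quarter of the *test* distribution has margin $O(\sqrt{\log m/d})$.

When $\gamma^2d\gtrsim\log m$, random hyperplanes match the first bound, by Theorem 2. In this regime GD has test margins of order $\gamma$ after $O(1/\gamma^2)$ examples (Anonymous, 2027, Lemma 3). Every prior needs $e^{\Omega(\gamma^2d)}$ examples to do the same.

### 3.4 Typical Training Points

Now let $S\sim\mathcal D^m$, where the input marginal $\mathcal D_X$ has a density. Here the prior may depend on $\mathcal D$. Say that a finite-dimensional space of functions $V\subset L^2(\mathcal D_X)$ has *frequency* $\lambda$ if every bounded Lipschitz function $g$ satisfies
$$\min_{p\in V}\mathbb E(g-p)^2\le\lambda^{-1}\,\mathbb E\|\nabla g\|^2.\tag{1}$$
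If the Laplacian weighted by $\mathcal D_X$ has discrete spectrum, the span of its first $K$ eigenfunctions has frequency $\lambda_{K+1}$.

**Theorem 4.** Let $V$ have dimension $K$ and frequency $\lambda$, and let $r>0$. For every list $h_1,h_2,\dots$ there are $p_1,p_2,\ldots\in V$, independent of $S$, such that for each $i$,
$$\Pr\big[\operatorname{mg}(\hat h;x_i,y_i)>r\ \text{ and }\ y_i\,p_\tau(x_i)\le0\big]\le\frac{8}{\lambda r^2}.$$
Consequently, every ordered search satisfies
$$\mathbb E\widehat L_r\ \ge\ \inf_{p\in V}\Pr_{\mathcal D}[y\,p(x)\le0]-C\sqrt{K/m}-\frac8{\lambda r^2}.$$

So G&C can give most points a margin well above $\lambda^{-1/2}$ only on tasks that a linear classifier over $V$ already solves. These features depend on neither the labels nor the architecture. For Gaussian inputs the bound is tight.

**Theorem 5 (Informal).** Let the inputs be $\mathcal N(0,I_d/d)$ and the labels uniformly random, with $C\le m\le e^{d/C}$. The best lower-quartile training margin of G&C, over all priors, is
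$$\Theta\Big(\frac1{\sqrt{dk}}\Big),\qquad k=1+\frac{\log m}{\log(d/\log m)}.$$
A random polynomial of degree $\Theta(k)$ attains it. On the same polynomial model, the limit of GD has margin $\Omega(1)$ at every training point.

## 4 DISCUSSION

The margin gap observed by Anonymous (2027) is not an artifact of small samples or of the architectures tested. In high dimension, no data-independent ranking of classifiers, by volume or by description length, reproduces the margins of GD. Volume may still explain good test accuracy, but the margins need another explanation.

The results have three limitations. Theorems 1 and 2 concern the minimum margin, and statements about typical points use the distributional assumptions of Theorems 3–5. For priors that are not rotation invariant, such as convolutional networks, Theorem 1 applies only after the data is rotated. Finally, the check must consist of the training labels alone, so samplers that reward confidence or test robustness are not covered.

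It remains open for which distributions, beyond the Gaussian, Theorem 4 is attained.

## A SEPARATION AND EXPANSION

In all upper bounds we condition on the list, so that $h_1,h_2,\dots$ are fixed.

**Lemma 1.** Suppose $S$ and $\tilde S$ have the same labels and differ only in the inputs indexed by $I$, each by at most $r$. If on both samples the output has margin greater than $r$ at every point indexed by $I$, then $\tau(S)=\tau(\tilde S)$.

*Proof.* The classifier $h_{\tau(S)}$ interpolates $\tilde S$, so $\tau(\tilde S)\le\tau(S)$. The reverse inequality follows by symmetry. □

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. We use that $\log\Phi$ is concave, and that for $a\ge0$,
$$\max\{a,\,0.79\}\le\frac{\phi(a)}{\Phi(-a)}\le1+a,\qquad \phi(a+1)\le\Phi(-a)\le\tfrac12e^{-a^2/2}.\tag{2}$$

Write $A^s$ for the $s$-neighborhood of $A$. A probability measure $\nu$ is *$b$-isoperimetric* if
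$$\nu(A^s)\ge\Phi\big(\Phi^{-1}(\nu(A))+bs\big)$$
for all Borel sets $A$ and all $s>0$. The standard Gaussian is $1$-isoperimetric. A compact connected manifold with Ricci curvature at least $b^2$ is $b$-isoperimetric for its geodesic distance (Bakry & Ledoux, 1996). The Ricci curvature is $d-3$ for $\mathbb S^{d-2}$, and $(d-2)/4$ for $SO(d)$ with the Hilbert–Schmidt metric.

**Lemma 2.** Let $\nu$ be $b$-isoperimetric.

1. If $\nu(A)\le\Phi(-a)$ and $0<s\le a$, then $\nu(A^{s/b})\ge e^{as-s^2/2}\,\nu(A)$.
2. If $\nu(A)\le1-\epsilon$ with $0<\epsilon\le\frac12$, and $0<s\le1$, then $\nu(A^{s/b})\ge e^{\epsilon s/4}\,\nu(A)$.

*Proof.* The ratio $\Phi(z+s)/\Phi(z)$ decreases in $z$, so it suffices to bound it at the largest allowed measure. For the first claim, (2) gives
$$\log\frac{\Phi(s-a)}{\Phi(-a)}\ge\int_{a-s}^a z\,dz=as-\frac{s^2}2.$$
For the second, let $\Phi(z)=1-\epsilon$. By (2), $\Phi(-z-s)\le\epsilon e^{-0.79s}\le\epsilon(1-s/2)$. The ratio is therefore at least $1+\epsilon s/2\ge e^{\epsilon s/4}$. □

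Below we sometimes enlarge a set in only some coordinates. By inner regularity we may first pass to a compact subset, so these enlargements are measurable.

## B PROOF OF THEOREM 1

Let $A_t$ be the set of rotations $U$ with $\tau(US)=t$ and $\operatorname{mg}(h_t;US)>r$. Rotations at geodesic distance $s$ send each input to points at most $Rs$ apart. By Lemma 1, the $r/(2R)$-neighborhoods of the sets $A_t$ are disjoint.

We next show that each $A_t$ is small. Write the two distinguished inputs as $c\pm\Delta e$, with labels $\pm1$ and $\|e\|=1$. Their norms are equal, so $c\perp e$. Choose a unit vector $c_0\perp e$ whose span contains $c$. Given $Uc_0$, the vector $Ue$ is uniform on a copy of $\mathbb S^{d-2}$. On that sphere, let
$$E=\{e':h_t(Uc+\Delta e')=1,\ \ h_t(Uc-\Delta e')=-1\}.$$
The sets $E$ and $-E$ are disjoint, so $E$ has measure at most $\frac12$. If $U\in A_t$, then $Ue$ is farther than $r/\Delta$ from the complement of $E$. Isoperimetry on the sphere gives
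$$\Pr(A_t)\le\Phi(-a),\qquad a=r\sqrt{d-3}/\Delta.$$

Apply Lemma 2(1) on $SO(d)$ with $b=\sqrt{d-3}/2$ and $s=br/(2R)$. Since $\Delta\le R$, we have $s\le a/4$. Hence
$$1\ge\sum_t\Pr\big(A_t^{r/(2R)}\big)\ge e^{7as/8}\sum_t\Pr(A_t).$$
Finally, $7as/8=7(d-3)r^2/(32R\Delta)\ge(d-3)r^2/(5R\Delta)$. □

## C PROOFS FOR THE MARGIN ASSUMPTION AND THE GAUSSIAN MODEL

### C.1 Proof of Theorem 2

The formal statement is as follows.

**Theorem 6.** Let $d\ge4$, $m\ge2$ and $0<\gamma\le1/8$.

(a) For every $S\in\mathcal S(\gamma,d,m)$ and $0<\epsilon\le1$, G&C with the uniform prior on homogeneous halfspaces satisfies
$$\Pr\big[\operatorname{mg}(\hat h;S)\le\epsilon\gamma/\sqrt{dQ}\big]\le C\epsilon.$$

(b) For every ordered search and $\delta\in(0,1)$, some $S\in\mathcal S(\gamma,d,m)$ satisfies
$$\Pr\big[\operatorname{mg}(\hat h;S)>C_\delta\gamma/\sqrt{dQ}\big]\le\delta.$$

**Lower bound.** Put $z_i=y_ix_i$ and $M(g)=\min_i\langle g,z_i\rangle$. The output is $\operatorname{sign}\langle g,\cdot\rangle$, where $g\sim\mathcal N(0,I_d)$ is conditioned on the cone $\mathcal K=\{M>0\}$. Its margin is $M(g)/\|g\|$. Let $p$ be the Gaussian measure of $\mathcal K$, and let $B=\|\mathbb E[g\mid\mathcal K]\|$.

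We first show that $B\le C\sqrt Q$. The conditioning involves only the projection of $g$ onto the span of the $z_i$, and it preserves the law of that projection's norm. Thus $B^2\le\min\{d,m\}$. Also, Jensen's inequality with $v=\mathbb E[g\mid\mathcal K]$ gives
$$e^{B^2}\le\mathbb E[e^{\langle v,g\rangle}\mid\mathcal K]\le e^{B^2/2}/p,$$
so $B^2\le2\log(1/p)$.

To bound $p$, set $\beta^2=2\log(e+\gamma^2m)$, and let $g_\perp$ be the part of $g$ orthogonal to the separator $w$. If $\langle g,w\rangle>\beta/\gamma$ and $|\langle g_\perp,z_i\rangle|\le\beta$ for all $i$, then $g\in\mathcal K$. Šidák's (1967) inequality says that an intersection of symmetric slabs has Gaussian measure at least the product of their measures. With (2), it gives
$$p\ge\Phi(-\beta/\gamma)\Big(1-\frac1{e+\gamma^2m}\Big)^m\ge\phi(\beta/\gamma+1)\,e^{-2/\gamma^2}\ge e^{-C\beta^2/\gamma^2}.$$
This proves $B\le C\sqrt Q$.

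For $a>0$, the translate $\mathcal K+aw$ lies in $\{M>a\gamma\}$. Changing variables and applying Jensen's inequality,
$$\Pr[M>a\gamma\mid\mathcal K]\ge\mathbb E\big[e^{-a\langle g,w\rangle-a^2/2}\mid\mathcal K\big]\ge1-aB-a^2/2.$$
Given $\mathcal K$, the norm of $g$ is independent of its direction, and is at most $2\sqrt d$ with probability at least $3/4$. Taking $a=2\epsilon/\sqrt Q$ yields
$$\tfrac34\Pr\big[\operatorname{mg}(\hat h;S)\le\epsilon\gamma/\sqrt{dQ}\big]\le\Pr[M\le a\gamma\mid\mathcal K]\le C\epsilon.$$
This proves (a).

**Upper bound.** The hard samples come from a Gaussian mixture with a random mean. A fixed classifier is very accurate only for a rare set of means, and on that set we enlarge its cell by moving the mean. For all other means, we enlarge its cell by moving the points one at a time.

**Lemma 3.** Let $0<\rho\le\frac12$, $\sigma>0$ and $A>1$, and suppose $H:=\rho^{-2}\log A\ge32$. Fix labels in which each sign occurs at least $A/\rho^2$ times. Let
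$$x_i=y_i\,\sigma\big(\rho v+\sqrt{1-\rho^2}\,\xi_i\big),$$
where $v,\xi_1,\xi_2,\dots$ are independent $\mathcal N(0,I_d)$. For every ordered search and $0<u\le\sqrt H$,
$$\Pr\big[\operatorname{mg}(\hat h;S)>u\sigma\rho/\sqrt H\big]\le2e^{-u/32}.$$

*Proof.* Put $r=u\sigma\rho/\sqrt H$ and $\epsilon=1/(4\sqrt A)$. For each $t$, the two sets $\{g:h_t(y\sigma g)=y\}$, $y=\pm1$, have Gaussian measures summing to at most one. Choose a label $y(t)$ whose set has measure at most $\frac12$, and let $f_t$ be the indicator of its complement. The error of $h_t$ on class $y(t)$, given $v$, is
$$T_\rho f_t(v)=\mathbb E_\xi f_t\big(\rho v+\sqrt{1-\rho^2}\,\xi\big).$$

*Accurate means are rare.* Reverse hypercontractivity (Borell, 1982) states that $\|T_\rho f\|_q\ge\|f\|_p$ for $f\ge0$, whenever $q<p<1$ and $\rho^2\le(1-p)/(1-q)$. Take $p=\frac12$ and $q=-1/(4\rho^2)$. Since $\|f_t\|_{1/2}\ge\frac14$, we obtain $\mathbb E(T_\rho f_t)^{q}\le4^{|q|}$. By Markov's inequality, the set $V_t=\{v:T_\rho f_t(v)\le\epsilon\}$ satisfies
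$$\Pr(V_t)\le(4\epsilon)^{|q|}=e^{-H/8}\le\Phi(-\sqrt H/4).$$
The last step uses (2) and $H\ge32$.

Split the event $\{\tau=t,\ \operatorname{mg}(h_t;S)>r\}$ into $E_t$, where $v\in V_t$, and $F_t$, where $v\notin V_t$.

*Moving the mean.* Enlarge $E_t$ in the coordinate $v$ by $s_1=u/(2\sqrt H)\le\sqrt H/4$. This moves each input by at most $r/2$, so by Lemma 1 the enlarged sets are disjoint. Every $v$-section of $E_t$ lies in $V_t$. By Lemma 2(1) and Fubini's theorem, the enlargement multiplies the probability by at least $e^{s_1\sqrt H/8}=e^{u/16}$. Hence $\sum_t\Pr(E_t)\le e^{-u/16}$.

*Moving the points.* Enlarge $F_t$ by $s_2=u\rho/(2\sqrt H)\le1$ in each coordinate $\xi_i$ with $y_i=y(t)$, one coordinate after another. Again each input moves by at most $r/2$, so the final sets are disjoint.

Before coordinate $i$ is enlarged, every point of the current set still has $v\notin V_t$ and $h_t(x_i)=y_i$. Each $\xi_i$-section therefore has measure at most $1-\epsilon$. By Lemma 2(2), each step multiplies the probability by at least $e^{\epsilon s_2/4}$. The total exponent is at least
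$$\frac A{\rho^2}\cdot\frac{\epsilon s_2}4=\frac u{32}\sqrt{\frac A{\log A}}\ge\frac u{32}.$$
Hence $\sum_t\Pr(F_t)\le e^{-u/32}$. □

We now prove (b). Set $u=32\log(4/\delta)$ and $H=Q/256$. If $H<u^2$, then $Q\le C_\delta$, and the claim follows from Theorem 1 applied to the two points $\pm\gamma e_1$. So assume $H\ge u^2$.

*Choosing the parameters.* We take $n=\lceil A/\rho^2\rceil$ points of each label, with $\rho$ and $A$ chosen as follows.

- If $H\le1/(16\gamma^2)$, take $\rho=H^{-1/2}$ and $A=e$. Then $2n\le8H\le m$.
- Otherwise, take $\rho=4\gamma$ and $A=e^{16\gamma^2H}>e$. The definition of $Q$ gives $A^2\le e+\gamma^2m$, so $A\le\gamma^2m$. Then $2n\le4A/\rho^2\le m$.

In both cases $4\gamma\le\rho\le\frac12$ and $H=\rho^{-2}\log A\ge\rho^{-2}$. Draw $S$ as in Lemma 3, with $\sigma=2\gamma/(\rho\sqrt d)$. The lemma gives
$$\Pr\big[\operatorname{mg}(\hat h;S)>32u\gamma/\sqrt{dQ}\big]\le\delta/2.$$
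It remains to show that $S\in\mathcal S(\gamma,d,m)$ with probability at least $\frac12$. Averaging over such samples then gives (b).

*Verifying the conditions on the sample.* A standard Gaussian vector has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. Thus all inputs have norm at most $4\gamma/\rho\le1$, except with probability
$$2ne^{-d/2}\le4He^{H-d/2}\le\tfrac14.$$

For the margin, let $G$ be the matrix with columns $v,\xi_1,\dots,\xi_{2n}$. The convex hull of the points $y_ix_i$ consists of the vectors $\sigma Ga$, where $a=(\rho,\sqrt{1-\rho^2}\,\alpha)$ and $\alpha$ is a probability vector. Gordon's (1988) escape theorem states that, with probability at least $1-e^{-2}$,
$$\min_a\frac{\|Ga\|}{\|a\|}\ge\sqrt{d-1}-W-2,\qquad W=\mathbb E\sup_a\frac{\langle g,a\rangle}{\|a\|},$$
where $g=(g_0,\dots,g_{2n})$ is standard Gaussian. For $b=\sqrt{2\log A}$, Cauchy–Schwarz gives
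$$\frac{\langle g,a\rangle}{\|a\|}\le|g_0|+\frac b\rho+\Big(\sum_{i\ge1}(g_i-b)_+^2\Big)^{1/2}.$$
Since $\mathbb E(g_i-b)_+^2\le\frac12e^{-b^2/2}=1/(2A)$, we get
$$W\le1+2\sqrt{2H}\le4\sqrt H\le\sqrt d/4.$$
Here $d\ge256u^2$, so the minimum above is at least $\sqrt d/2$. As $\|a\|\ge\rho$, the convex hull is at distance at least $\sigma\rho\sqrt d/2=\gamma$ from the origin. The direction of its nearest point is the required separator. The two failure probabilities sum to less than $\frac12$. □

### C.2 Proof of Theorem 3

**Theorem 7.** In the model of Section 3.3, let $\gamma\le\frac12$ and $\gamma^2m\ge C_\delta$. For every ordered search, with probability at least $1-\delta$ over $\mu$, $S$ and the list, both
$$\operatorname{mg}(\hat h;S)\le\frac{C_\delta\gamma^2}{\sqrt{d\log(\gamma^2m)}}\qquad\text{and}\qquad\Pr_{(x,y)}\Big[\operatorname{mg}(\hat h;x,y)\le C_\delta\sqrt{\tfrac{\log m}d}\Big]\ge\frac14.$$

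*Proof.* Each label occurs at least $m/3$ times, except with probability $\delta/4$. Apply Lemma 3 with
$$\sigma^2=\frac{1+\gamma^2}d,\qquad\rho^2=\frac{\gamma^2}{1+\gamma^2},\qquad A=\frac{\rho^2m}3,\qquad u=32\log\frac8\delta.$$
Its conditions hold when $C_\delta$ is large enough. With probability at least $1-\delta/2$, the training margin is at most $r_0=u\gamma/\sqrt{dH}$. This is the first bound. Note that $r_0\le1/\sqrt d$.

Call $h$ *good* for $\mu$ if its margin at a test point is at most $r_0$ with probability at most $\delta/(2m)$. Given $\mu$, the first good classifier in the list, if one exists, is independent of $S$. Except with probability $\delta/2$, it has training margin above $r_0$. It then interpolates $S$, so an output with training margin at most $r_0$ must come strictly earlier. Hence, with probability at least $1-\delta$, the first bound holds and $\hat h$ is not good.

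Put $r_1=r_0+\sqrt{2\log(2m/\delta)/d}$. Suppose less than a quarter of the test distribution has margin at most $r_1$ under $h$. Then at least half of each class has margin above $r_1$. The margin is $1$-Lipschitz in $x$, and each class is $\sqrt d$-isoperimetric, so $h$ is good by (2). Since $\hat h$ is not good, the second bound follows. □

## D PROOFS FOR TYPICAL POINTS

### D.1 Proof of Theorem 4

The search ignores the order of the examples, so the probability in question does not depend on $i$. For a sample $S'$ of size $m-1$ and a label $y$, define
$$R_{t,y}(S')=\big\{x:\tau(S'\cup\{(x,y)\})=t,\ \ \operatorname{mg}(h_t;x,y)>r\big\},$$
$$\Psi_{t,y}(x;S')=\Big(1-\frac2r\operatorname{dist}\big(x,R_{t,y}(S')\big)\Big)_+.$$
We set $\Psi_{t,y}=0$ if $R_{t,y}(S')$ is empty.

Fix $y$ and $S'$. By Lemma 1, at most one of the functions $\Psi_{t,y}$ is positive at any $x$. Each is $(2/r)$-Lipschitz, and its gradient vanishes almost everywhere on its zero set. Therefore
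$$\sum_t\|\nabla\Psi_{t,y}(x;S')\|^2\le4/r^2\quad\text{for almost every }x.\tag{3}$$

We now average out the other examples. Set
$$\psi_{t,y}(x)=\big(\mathbb E_{S'}\Psi_{t,y}(x;S')^2\big)^{1/2},\qquad g_t=\psi_{t,1}-\psi_{t,-1}.$$
The expectation is a finite sum, because $\Psi_{t,y}$ depends on $S'$ only through which of $h_1,\dots,h_t$ interpolate it. Thus $\psi_{t,y}$ is bounded and Lipschitz. By Cauchy–Schwarz, $\|\nabla\psi_{t,y}\|^2\le\mathbb E_{S'}\|\nabla\Psi_{t,y}\|^2$ almost everywhere.

If $\psi_{t,y}(x)>0$, then $x$ lies within $r/2$ of a point at which $h_t$ has margin above $r$ for the label $y$. Hence $h_t(x)=y$. In particular, $\psi_{t,1}$ and $\psi_{t,-1}$ are never both positive, and (3) gives
$$\sum_t\mathbb E\|\nabla g_t\|^2\le8/r^2.$$

Let $p_t$ be the projection of $g_t$ onto $V$. If $\psi_{t,y}(x)>0$ and $y\,p_t(x)\le0$, then $y\,g_t(x)=\psi_{t,y}(x)$, and so $|g_t(x)-p_t(x)|\ge\psi_{t,y}(x)$. Also, $\Pr_{S'}[x\in R_{t,y}(S')]\le\psi_{t,y}(x)^2$. Combining these facts with (1),
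$$\begin{aligned}\Pr\big[\operatorname{mg}(\hat h;x_i,y_i)>r,\ y_ip_\tau(x_i)\le0\big]&\le\sum_t\mathbb E_{(x,y)}\big[\psi_{t,y}(x)^2\,\mathbf 1\{y\,p_t(x)\le0\}\big]\\&\le\sum_t\mathbb E(g_t-p_t)^2\le\frac8{\lambda r^2}.\end{aligned}$$

Put $p_\tau=0$ if the search fails. The expected training error of $p_\tau$ is then at most $\mathbb E\widehat L_r+8/(\lambda r^2)$. The sets $\{(x,y):y\,p(x)\le0\}$, $p\in V$, have VC dimension at most $K$. By the VC inequality, the same expected training error is at least $\inf_{p\in V}\Pr[y\,p(x)\le0]-C\sqrt{K/m}$. □

### D.2 Proof of Theorem 5

The formal statement allows any label distribution. Theorem 5 is the case $\eta=\frac12$, with the lower quartile defined as the radius at which $\mathbb E\widehat L_r$ crosses $\frac14$.

**Theorem 8.** Let $\mathcal D_X=\mathcal N(0,I_d/d)$, let $\mathcal D$ have Bayes error $\eta$, and let $2\le m\le e^{d/576}$. Define $k$ as in Theorem 5.

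(a) For every ordered search and $u>0$,
$$\mathbb E\widehat L_{u/\sqrt{dk}}\ge\eta-Cm^{-1/4}-72/u^2.$$

Moreover, for some $q\le36k$, the model $f_W(x)=\langle W,(x/\|x\|)^{\otimes q}\rangle$ has the following properties.

(b) G&C with i.i.d. standard Gaussian entries in $W$ satisfies $\mathbb E\widehat L_{\epsilon/\sqrt{dk}}\le C\sqrt\epsilon+2/m$ for all $0<\epsilon\le\frac14$.

(c) With probability at least $1-2/m$, the limit of GD has training margin at least $1/80$.

*Proof.* Write $\ell=\log m$ and $\kappa=\ell/\log(d/\ell)$, so that $k=1+\kappa$.

**Upper bound.** Let $V$ consist of the polynomials of degree at most $j=\lfloor\kappa/8\rfloor$. By the Hermite expansion, $V$ has frequency $d(j+1)\ge dk/9$. Its dimension $K$ equals $1$ if $j=0$. Otherwise,
$$\log K\le j\log\frac{2ed}j\le\frac\kappa8\log\frac{16ed}\kappa\le\frac{3\kappa}8\log\frac d\ell\le\frac\ell2.$$
So $K\le\sqrt m$, and Theorem 4 gives (a).

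**The sample is nearly orthogonal.** Put $u_i=x_i/\|x_i\|$ and $\omega=\sqrt{6\ell/d}\le0.11$. Standard tail bounds give $\Pr[\|x_i\|<\frac12]\le e^{-d/4}$, and $\Pr[|\langle u_i,u_j\rangle|>\omega]\le2e^{-d\omega^2/2}$ for $i\ne j$. With probability at least $1-2/m$, none of these events occurs. Fix such a sample.

Take $s=\lceil12\kappa\rceil$ and $q=3s\le\min\{36k,d\}$. Since $d/\ell\ge576$,
$$(2\omega)^s\le(\ell/d)^{s/4}\le m^{-3}\le\frac1{4m}.\tag{4}$$
Let $G_{ij}=y_iy_j\langle u_i,u_j\rangle^q$. By (4), the off-diagonal entries in each row have absolute sum at most $\frac14$. The eigenvalues of $G$ therefore lie in $[\frac34,\frac54]$. The same holds for the matrix $(\langle u_i,u_j\rangle^s)_{ij}$. We also use that, for $x\ne0$,
$$\big\|x/\|x\|-u_i\big\|\le4\|x-x_i\|.\tag{5}$$

**The margin of G&C.** For the output $f$, the vector $Z=(y_if(u_i))_i$ has law $\mathcal N(0,G)$ conditioned on the positive orthant. With $\alpha=G^{-1}Z$, every unit vector $u$ satisfies
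$$f(u)=\sum_j\alpha_jy_j\langle u_j,u\rangle^q+f_\perp(u).$$
Here $f_\perp$ comes from the part of $W$ orthogonal to all $u_j^{\otimes q}$. It is a centered Gaussian process, is unaffected by the conditioning, and vanishes at each $u_j$. The orthant is a cone, so $\mathbb E[Z^\top G^{-1}Z]=m$. Hence $\mathbb E\|Z\|^2+\mathbb E\|\alpha\|^2\le Cm$.

Given the other coordinates, $Z_i$ is a normal variable truncated to $(0,\infty)$. Its parameters are
$$\sigma_i^2=1/(G^{-1})_{ii}\in[\tfrac34,\tfrac54],\qquad M_i=Z_i-\sigma_i^2\alpha_i,$$
and $M_i$ does not depend on $Z_i$. By (2), its density is at most $C(1+|M_i|)$. Therefore
$$\frac1m\sum_i\Pr[Z_i\le t]\le Ct\qquad\text{for all }t>0.\tag{6}$$

Put $r=\epsilon/\sqrt{dk}$ and $\zeta=8r\le\omega$. Let $O_i\ge0$ be the supremum of $Z_i-y_if(u)$ over unit vectors $u$ with $\|u-u_i\|\le\zeta$. For such $u$ and $j\ne i$, we have $|\langle u_j,u\rangle|\le2\omega$. The mean value theorem and (4) give
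$$O_i\le q\zeta\Big(|\alpha_i|+\frac1m\sum_j|\alpha_j|\Big)+\sup_u\big(-y_if_\perp(u)\big).$$
The increments of $f_\perp$ satisfy
$$\mathbb E\big(f_\perp(u)-f_\perp(u')\big)^2\le2\big(1-\langle u,u'\rangle^q\big)\le q\|u-u'\|^2.$$
By the Sudakov–Fernique comparison with $\sqrt q\,\langle g,u\rangle$, where $g\sim\mathcal N(0,I_d)$, the last supremum has expectation at most $\zeta\sqrt{qd}$. Since $q\le d$,
$$\frac1m\sum_i\mathbb EO_i\le C\zeta\sqrt{qd}\le C\epsilon.\tag{7}$$

If $Z_i>O_i$, then by (5) the margin at $x_i$ is at least $2r$. By (6), (7) and Markov's inequality, the expected fraction of indices with $Z_i\le O_i$ is at most $Ct+C\epsilon/t$. Taking $t=\sqrt\epsilon$ proves (b).

**The margin of GD.** By the row-sum bound, the entries of $\beta=G^{-1}\mathbf 1$ lie in $[\frac23,\frac43]$. The function
$$f^*(u)=\sum_j\beta_jy_j\langle u_j,u\rangle^q$$
has $y_if^*(u_i)=1$ for all $i$, with positive multipliers. It satisfies the optimality conditions for the maximum-margin separator, so it is the limit of GD.

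Let $u$ be a unit vector with $\|u-u_i\|\le1/20$. Then $\langle u_i,u\rangle\ge0.998$, and $|\langle u_j,u\rangle|\le0.16$ for $j\ne i$. The eigenvalue bound for the degree-$s$ Gram matrix gives $\sum_j\langle u_j,u\rangle^{2s}\le\frac54$. Hence
$$y_if^*(u)\ge\tfrac23(0.998)^{3s}-\tfrac43\cdot\tfrac54\,(0.16)^s>0.$$
By (5), the margin at $x_i$ is at least $1/80$. This proves (c). □
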